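# Disconnected Facets of the Edge-Weighted Clique Polytope: components, universality and extremal examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P_C(b)$ be the convex hull of the node and edge incidence vectors of the cliques of $K_n$ with at most $b$ nodes, where $2\le b\le n$. Macambira and de Souza found facets of this polytope whose support graph has two components. We ask which linear functions can be components of a facet, and how many components a facet can have. We answer the first question by two rank conditions, which are necessary and sufficient when $n$ and $b$ may be chosen freely. The rest of the facet can always be a positive combination of nonvalid tree inequalities on a forest. The same construction shows that every graph without isolated nodes, with any prescribed nonzero rational edge coefficients, becomes the support of a facet once pendant edges and a disjoint forest are added. Both results use very large $n$ and $b$. For the second question, we prove that the maximum over all $b$ is $\lfloor n/2\rfloor-1$ for every $n\ge 6$. We also determine exactly which tree+(2,1) inequalities define facets.

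**Key Words:** Edge-Weighted Cliques, Polyhedral Combinatorics, Support Graphs, Lifting, Quadratic Knapsack Polytope

## 1 Introduction

Given weights on the edges of $K_n=(V,E)$ and an integer $b$, the Maximum Edge-Weighted Clique Problem asks for a heaviest clique among those with at most $b$ nodes. With one variable for each node and each edge, its feasible solutions are the vertices of a polytope $\mathcal P_C(b)$.

For $b=n$ this is the Boolean Quadric Polytope of Padberg [9]. All its facets have connected support graphs, because functions on disjoint node sets can be maximized separately. The tree inequalities of [6] and [10] take the bound $b$ into account. Further classes of inequalities for $\mathcal P_C(b)$ are given in [8], [5], [11] and [2].

Macambira and de Souza [7] discovered that a facet of $\mathcal P_C(b)$ need not be connected. They start from a tree that is one node too small to give a valid inequality, and repair it by adding a so-called $(2,1)$-inequality on other nodes. No edge joins the two parts, which interact only by competing for the $b$ available nodes. They study the facet property when the tree is a path, and leave the exact conditions open.

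Their example suggests two questions which do not seem to have been considered. *Which functions can be components of a disconnected facet? How many components can there be?* In this paper we answer both.

For the first question, maximize the given function under each possible cardinality bound. We prove that it is part of a disconnected facet, for some $n$ and $b$, exactly when the optimal cliques satisfy two rank conditions. Moreover, a function that can be completed to a facet at all can be completed by small trees. For instance, the left-hand side of any facet can be reused in this way, provided that it is positive on some clique.

The construction also gives a universality theorem. Up to pendant edges and a disjoint forest, the support of a facet can be any graph without isolated nodes, with any nonzero rational edge coefficients. Universality is known for the faces of other polytopes, such as the traveling salesman polytope [1]. Here it concerns a single facet, in which all edges of $K_n$ outside the given graph and a forest must receive coefficient zero.

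For the second question, we show that at most $\lfloor n/2\rfloor-1$ components are possible when $n\ge6$, and we give explicit facets attaining this bound. Their analysis also settles the conditions left open in [7].

Several tools come from earlier work. Helmberg, Rendl and Weismantel [4] use a tree to make a set of nodes behave as one knapsack item. Reading a knapsack constraint as a congruence goes back to Gomory [3]. The divisibility step in Lemma 4.1 is familiar from the Frobenius problem [12], and Lemma 2.1 is a form of simultaneous lifting (cf. [13]).

Section 2 fixes the notation. Section 3 introduces the two conditions and proves their necessity. Section 4 proves sufficiency and universality. Section 5 deals with the explicit facets and the number of components.

## 2 The Polytope and Its Basic Inequalities

Throughout, $2\le b\le n$. We identify a clique with its node set $X$, and call it *feasible* if $|X|\le b$. Its incidence vector has $x_i=1$ for $i\in X$, $x_i=0$ otherwise, and $y_{ij}=x_ix_j$.

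A *form on* $W\subseteq V$ is a function
$$f=\sum_{i\in W}\pi_ix_i+\sum_{e\in E(W)}\gamma_ey_e$$
with rational coefficients. Its *support* consists of the edges with $\gamma_e\ne0$, their endnodes, and the nodes with $\pi_i\neq0$.

A *quadratic* is a real polynomial of degree at most two, always reduced by $x^2=x$ in its binary variables. Thus affine functions of $(x,y)$ are the same as quadratics in $x$. A *root* of a valid inequality is a feasible clique satisfying it with equality.

A quadratic vanishing on all cliques with at most two nodes is zero, so $\mathcal P_C(b)$ is full-dimensional. This gives the usual criterion.

**Proposition 2.1** *Let $F$ be a nonzero quadratic such that $F\ge0$ is valid for $\mathcal P_C(b)$. This inequality defines a facet if and only if every quadratic vanishing on its roots is a multiple of $F$.*

**Lemma 2.1** *Let $H_1\ge0,\dots,H_l\ge0$ be valid for $\mathcal P_C(b)$. Let $F$ be a quadratic outside the linear span of the $H_i$, which is nonnegative on the feasible cliques where all $H_i$ vanish. Let $\mathcal R$ be a nonempty set of feasible cliques on which $F$ and all $H_i$ vanish. If every quadratic vanishing on $\mathcal R$ lies in the span of $F,H_1,\dots,H_l$, then some inequality $F+\sum_i\beta_iH_i\ge0$ defines a facet.*

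**Proof:** For large $\Lambda$, the inequality $F+\Lambda\sum_iH_i\ge0$ is valid, and it is tight on $\mathcal R$. Hence it is a positive combination of facet defining inequalities that are tight on $\mathcal R$. Each of these is a linear combination of $F$ and the $H_i$, and in at least one of them the coefficient of $F$ is positive. □

We shall use two forms from [7]. For a tree $T$ with node degrees $d_i$, the *tree function* is
$$\omega_T=\sum_{e\in E(T)}y_e-\sum_{i\in V(T)}(d_i-1)x_i .$$
Trees with a single node are allowed. Counting the nodes and edges of $T-X$ gives
$$\omega_T(X)=1-(\text{number of components of }T-X).\tag{1}$$
So $\omega_T\le0$ is valid exactly when $T$ has more than $b$ nodes. Otherwise we call $T$ *small*.

For disjoint sets $S$ and $S'\neq\emptyset$, the *$(2,1)$-function* is
$$\omega_{S,S'}=\sum_{e\in E(S:S')}y_e-\sum_{e\in E(S)}y_e-\sum_{e\in E(S')}y_e-2\sum_{i\in S}x_i+\sum_{i\in S'}x_i,$$
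where $E(S:S')$ is the set of edges between $S$ and $S'$. With $\delta=|X\cap S'|-|X\cap S|$,
$$\omega_{S,S'}(X)=1-\tfrac12(\delta-1)(\delta-2)\le1 .\tag{2}$$

## 3 Components of a Disconnected Facet

Let $f$ be a form on a nonempty set $W$. We call $f$ a **summand** if there are a set $V\supset W$, a bound $b$ and a nonzero form $g$ on $V\setminus W$ such that some inequality $f+g\le\pi_0$ defines a facet of $\mathcal P_C(b)$. In particular, each component of a disconnected facet is a summand.

For an integer $k\ge0$, put
$$\varphi(k)=\max\{f(U):U\subseteq W,\ |U|\le k\}.$$
A clique $U\subseteq W$ is *optimal* if $f(U)=\varphi(|U|)$. It is *persistent* if $f(U)=\varphi(|U|+1)$, that is, if it remains best when one more node is allowed. We write $U^*$ for a fixed maximizer of $f$ over all subsets of $W$. It is persistent.

The two conditions are the following.

- **(C1)** The vectors $(x,y)$ of the optimal cliques affinely span $\mathbb R^{W\cup E(W)}$.
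- **(C2)** The vectors $x$ of the persistent cliques affinely span $\mathbb R^W$.

**Proposition 3.1** *Let $f+g\le\pi_0$ define a facet, with $f$ and $g$ as above. Then $f$ satisfies (C1) and (C2). More precisely, the sets $X\cap W$, where $X$ is a root with $|X|<b$, are persistent and affinely span $\mathbb R^W$.*

**Proof:** In a root $X$, we can replace $X\cap W$ by any subset of $W$ of at most the same size without losing feasibility. If $|X|<b$, the new subset may have one more node. Hence $X\cap W$ is optimal, and it is persistent when $|X|<b$.

A quadratic on $W$ that vanishes on the optimal cliques therefore vanishes on all roots. It is a multiple of $f+g-\pi_0$, and since $g\ne0$ it is zero. This proves (C1).

Suppose the sets in the statement do not span $\mathbb R^W$. Then a nonconstant affine function $L$ on $\mathbb R^W$ vanishes on them, and $L\cdot(b-\sum_{v\in V}x_v)$ vanishes on all roots. This quadratic has a nonzero coefficient on an edge between $W$ and $V\setminus W$, contradicting Proposition 2.1. □

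For the converse we use both conditions through one consequence. Let
$$\Omega=\{(U,k):U\subseteq W,\ k\in\mathbb Z,\ |U|\le k\le |W|+2,\ f(U)=\varphi(k)\}.$$

**Lemma 3.1** *If $f$ satisfies (C1) and (C2), then no nonzero quadratic in $(x_W,k)$ vanishes on $\Omega$.*

**Proof:** Let $A_0(x)+kA_1(x)+\alpha k^2$ vanish on $\Omega$, with $A_1$ affine. The three points $(U^*,k)$ with $k\ge|W|$ give $\alpha=0$. If $U$ is persistent, then $(U,|U|)$ and $(U,|U|+1)$ lie in $\Omega$, so $A_1(U)=0$. Thus $A_1=0$ by (C2), and then $A_0=0$ by (C1). □

## 4 Completion by Small Trees

To complete $f$, we need a form on other nodes that loses exactly $\varphi(k)$ when it leaves room for $k$ nodes of $W$. It must also have enough roots to determine every coefficient. We first obtain this behavior for integer variables subject to a congruence, and then represent these variables by stars.

### 4.1 An Arithmetic Lemma

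Below, $\mathbb Z_+$ denotes the nonnegative integers and $\mathbf 1_\sigma$ the $\sigma$-th unit vector.

**Lemma 4.1** *Let $\theta:\mathbb Z_+\to\mathbb Z$ be bounded, and let $D,M$ be positive integers. There are positive integers $m,\Delta,p_1,\dots,p_m,a_1,\dots,a_m$ and integers $a,a_0$, with $\gcd(Da,\Delta)=1$, such that*
$$u(z,N)=\frac1\Delta\Big(a_0+az+\sum_{\sigma=1}^m a_\sigma N_\sigma\Big)$$
*has the following properties.*

*(i) If $z\in\mathbb Z_+$, $N\in\mathbb Z_+^m$ and $u(z,N)$ is an integer, then $u(z,N)\ge\theta(z)$.*

*(ii) For each $z\in\{0,\dots,M-1\}$ there is $N^z\in\mathbb Z_+^m$ such that*
$$u(z,\,N^z+p_\sigma\mathbf 1_\sigma+p_\tau\mathbf 1_\tau)=\theta(z)\qquad\text{for all }\sigma,\tau\in\{1,\dots,m\}.$$

**Proof:** We may add the same integer to $\theta$ and $u$, so assume $0\le\theta<r$, where $r\equiv1\pmod M$. Let $m=3M+1$ and $p_m=Dr$. By Dirichlet's theorem, choose distinct primes $p_1,\dots,p_{m-1}$ larger than $2DrM$ and congruent to $1$ modulo $M$. The numbers $p_1,\dots,p_m$ are pairwise coprime. Put
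$$p=\prod_\sigma p_\sigma,\qquad a_\sigma=p/p_\sigma,\qquad\Delta=\sum_\sigma a_\sigma .$$

Give each $\sigma<m$ a label $j_\sigma\in\{0,\dots,M-1\}$, using each label three times. Define the following affine functions, all with integer coefficients:
$$\lambda_\sigma(z)=\frac{p_\sigma-r}{M}(z-j_\sigma)-\theta(j_\sigma)\quad(\sigma<m),\qquad \lambda_m(z)=p_m(3M-1-3z).$$
Define $u=u(z,N)$, and thereby $a$ and $a_0$, by
$$\sum_\sigma a_\sigma\big(\lambda_\sigma(z)+u-N_\sigma\big)=0.\tag{3}$$

Comparing coefficients of $z$ gives $Ma=r(\Delta-a_m)$. Since $\Delta\equiv a_\sigma\pmod{p_\sigma}$, the number $\Delta$ is coprime to every $p_\sigma$, hence to $D$, $r$ and $a_m$. It is therefore coprime to $DMa=Dr(\Delta-a_m)$, and so to $Da$.

For an integer $u$, let
$$\Phi(z,u)=\sum_\sigma\left\lfloor\frac{\lambda_\sigma(z)+u}{p_\sigma}\right\rfloor .$$
The last term equals $3M-1-3z+\lfloor u/p_m\rfloor$. For $\sigma<m$,
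$$\frac{\lambda_\sigma(z)+u}{p_\sigma}=\frac{z-j_\sigma}{M}+\frac{\varepsilon_\sigma}{p_\sigma},\qquad \varepsilon_\sigma=u-\theta(j_\sigma)-\frac{r(z-j_\sigma)}M .$$
The identity $\sum_{j=0}^{M-1}\lfloor (z-j)/M\rfloor=z-M+1$ gives
$$\sum_{\sigma<m}\left\lfloor\frac{z-j_\sigma}M\right\rfloor+(3M-1-3z)=2.\tag{4}$$

*Proof of (i).* Reducing (3) modulo $p_\sigma$ shows that each $(\lambda_\sigma(z)+u-N_\sigma)/p_\sigma$ is an integer. These integers sum to zero and $N\ge0$, so $\Phi(z,u)\ge0$.

Suppose that $u<\theta(z)$. Then $u<p_m$ and $\varepsilon_\sigma<2r<p_\sigma/M$ for $\sigma<m$. Thus no term of $\Phi$ exceeds the corresponding term of (4). Consider the three indices with $j_\sigma\equiv z\pmod M$. If $z=j_\sigma$, then $\varepsilon_\sigma=u-\theta(z)<0$. Otherwise $z\ge j_\sigma+M$ and $\varepsilon_\sigma\le u-r<0$. These three terms are therefore strictly smaller than in (4). Hence $\Phi(z,u)\le-1$, a contradiction.

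*Proof of (ii).* Let $z<M$ and $u=\theta(z)$. Then $0\le u<p_m$ and $|\varepsilon_\sigma|<p_\sigma/M$, with $\varepsilon_\sigma=0$ when $j_\sigma=z$. So every term of $\Phi$ equals the corresponding term of (4), and $\Phi(z,u)=2$.

Let $N^z_\sigma$ be the least nonnegative residue of $\lambda_\sigma(z)+u$ modulo $p_\sigma$. At $N=N^z$, the left-hand side of (3) equals $p\,\Phi(z,u)=2p$. Adding $p_\sigma\mathbf 1_\sigma+p_\tau\mathbf 1_\tau$ to $N$ makes it zero. □

### 4.2 The Construction

The next theorem completes two forms at once. The first satisfies (C1) and (C2) and is left untouched. The second is arbitrary, but stars may be attached to its nodes. For $W=\emptyset$, both conditions hold trivially.

**Theorem 4.1** *Let $W$ and $Z$ be disjoint finite sets, possibly empty. Let $f$ be a form on $W$ satisfying (C1) and (C2), and let $h$ be any form on $Z$. There is $b$ such that, for all sufficiently large $n$, the polytope $\mathcal P_C(b)$ has a facet*
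$$f+h+g\le\pi_0,$$
*where $g$ is a form on $V\setminus W$ with the following properties.*

*(i) The edge coefficients of $g$ are nonnegative, and at least two are positive.*

*(ii) The support of $g$ is a forest whose components have at most $b$ nodes.*

*(iii) A component that meets $Z$ is a star, possibly a single node, and only its center lies in $Z$.*

**Proof:** By scaling, assume that $f$ and $h$ have integer coefficients. Add four new nodes to $Z$, and number the resulting set $Z^+$ as $1,\dots,d$, with the new nodes first. Write $s_i$ for the variable of $i\in Z^+$, and let
$$\kappa(s)=h(s)+s_1s_2+s_3s_4 .$$

Put $D=2^d$ and $M=D(|W|+3)$. Every $z\in\mathbb Z_+$ has a unique expression
$$z=Dk+\sum_{i=1}^d2^{i-1}s_i,\qquad k\in\mathbb Z_+,\ s\in\{0,1\}^d,\tag{5}$$
and $z<M$ exactly when $k\le|W|+2$. Apply Lemma 4.1 to $\theta(z)=\varphi(k)+\kappa(s)$. Through (5), regard $u$ as an affine function of $(k,s,N)$.

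A *pattern* is a tuple $(U,k,s,N)$ with $(U,k)\in\Omega$, $s\in\{0,1\}^d$ and $N=N^z+p_\sigma\mathbf 1_\sigma+p_\tau\mathbf 1_\tau$ for some $\sigma,\tau$. There are finitely many patterns, and
$$F=u-f-\kappa$$
vanishes at each of them.

Since $Da$ is invertible modulo $\Delta$, we can choose $w_i,\bar w_\sigma\in\{1,\dots,\Delta\}$ and $b$ with
$$Da\,w_i\equiv 2^{i-1}a,\qquad Da\,\bar w_\sigma\equiv a_\sigma,\qquad Da\,b\equiv-a_0\pmod\Delta .$$
For integral $(k,s,N)$, the value $u$ is then an integer if and only if the number $N_0$ defined by
$$k=b-\sum_{i=1}^dw_is_i-\sum_{\sigma=1}^m\bar w_\sigma N_\sigma-\Delta N_0\tag{6}$$
is an integer. Take $b$ so large in its residue class that $N_0\ge2$ for all patterns. In particular, $b\ge2\Delta$. Then take $q$ such that $N_0,\dots,N_m\le q-2$ for all patterns.

We now describe $V$. Create groups $G_0,\dots,G_m$ of $q$ new nodes each. The nodes of $Z^+$ and of these groups are called *hubs*. Hub $i\in Z^+$ has weight $w_i$, the hubs in $G_0$ have weight $\Delta$, and those in $G_\sigma$ have weight $\bar w_\sigma$ for $\sigma\ge1$. A hub of weight $w$ receives $w-1$ new nodes, called its *leaves*. The set $V$ consists of $W$, the hubs, the leaves and any number of *spare* nodes, with $n\ge b$.

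For a leaf $v$ with hub $j(v)$, let
$$H_v=x_{j(v)}-y_{j(v)v},$$
which is nonnegative on every clique. Set $N_\sigma=\sum_{j\in G_\sigma}x_j$ for $0\le\sigma\le m$. By (6), $k$ and $u$ become affine functions of the hub variables, and $F$ becomes a quadratic on $V$.

**Claim 1.** $F\ge0$ on every feasible clique $X$ on which all $H_v$ vanish.

*Proof.* Such a clique contains all leaves of its hubs, so (6) gives $k\ge|X\cap W|\ge0$. Moreover, $u$ is an integer. By Lemma 4.1(i), $u\ge\varphi(k)+\kappa(s)\ge f(X\cap W)+\kappa(s)$.

**Claim 2.** A quadratic in $(x_W,k,s,N_1,\dots,N_m)$ vanishing at all patterns is a multiple of $F$.

*Proof.* Since $a_1\ne0$, we may use $u$ as a coordinate in place of $N_1$. First consider a quadratic
$$C=\alpha u^2+uB+A$$
that vanishes at all patterns, where $B$ is affine and $A$ is quadratic in $(x_W,k,s)$.

Fix $(U,k)\in\Omega$ and $s_5,\dots,s_d$. Substitute $u=f(U)+\kappa(s)$, which is a constant plus $s_1s_2+s_3s_4$. The resulting multilinear polynomial in $s_1,\dots,s_4$ is zero. Its quartic coefficient gives $\alpha=0$. Its cubic coefficients then show that $B$ does not involve $s_1,\dots,s_4$. Its coefficient of $s_1s_2$ gives $B=\mu$, where $-\mu$ is the coefficient of $s_1s_2$ in $A$.

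This holds throughout $\Omega\times\{0,1\}^d$. By Lemma 3.1, applied for each $s$, no nonzero quadratic vanishes on that set. Hence $B$ is the constant $\mu$. Now $C-\mu F$ does not involve $u$ and vanishes on the same set, so $C=\mu F$.

Next take a general quadratic vanishing at all patterns, and view it as a polynomial in $N_2,\dots,N_m$. Among the patterns with given $(U,k,s)$, the value $u$ is fixed. The vector $((N_\sigma-N^z_\sigma)/p_\sigma)_{\sigma\ge2}$ runs through all nonnegative integer vectors with sum at most two, and only the zero quadratic vanishes on these. So each coefficient of our polynomial vanishes at all patterns and, by the first part, is a multiple of $F$. The coefficients of the nonconstant monomials are affine, and must therefore be zero.

We now turn patterns into cliques. Given a pattern, take $U$, the hubs selected by $s$, any $N_\sigma$ hubs of $G_\sigma$ for each $0\le\sigma\le m$, and all leaves of the chosen hubs. We call this a *basic* clique. It has $b-k+|U|$ nodes.

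Let $\mathcal R$ consist of the basic cliques and of the cliques obtained from them by adding at most $k-|U|$ further leaves or spare nodes. All members of $\mathcal R$ are feasible, and $F$ and all $H_v$ vanish on them.

**Claim 3.** Let $j$ be a hub, and consider the basic cliques with $k>|U|$ that avoid $j$. If $j$ lies in a group, we may also require them to contain another given hub $j'$ of that group. Let $L$ be an affine function of $x_W$ and of the hub variables that have not been fixed. If $L$ vanishes on these cliques, then $L=0$.

*Proof.* Let $\sigma$ be the index of the group of $j'$. If there is no $j'$, or if $j'\in G_0$, put $\sigma=1$. We use the patterns with $k>|U|$, with $s_j=0$ if $j\in Z^+$, and with $N=N^z+p_\sigma\mathbf 1_\sigma+p_\tau\mathbf 1_\tau$ for this $\sigma$ and arbitrary $\tau$. Each of them has a basic clique of the required kind.

For any group, one of these patterns selects a hub other than $j'$ from it and omits a hub other than $j$. Exchanging hubs shows that all unfixed hubs of a group have the same coefficient in $L$. By (6), we can thus write $L$ as an affine function of $(x_W,k,s,N_1,\dots,N_m)$, with $s_j$ set to zero if $j\in Z^+$.

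Varying $\tau$ shows that $p_\tau$ times the coefficient of $N_\tau$ in $L$ is independent of $\tau$. The same holds for $u$, with a nonzero value. So $L-\alpha u$ does not involve $N$, for some $\alpha$. For fixed $(U,k)$, it follows that $\alpha\kappa(s)$ is affine in the unfixed coordinates of $s$. One of the edges $12$ and $34$ avoids $j$, so $\alpha=0$.

Varying $s$, and comparing $(U^*,|W|+1)$ with $(U^*,|W|+2)$, we see that $L$ depends only on $x_W$. It vanishes on every persistent $U$, since $(U,|U|+1)\in\Omega$. By (C2), $L=0$.

**Claim 4.** A quadratic $A$ on $W$ and the hubs that vanishes on all basic cliques is a multiple of $F$.

*Proof.* Let $j,j'$ lie in the same group, and let $A'$ arise from $A$ by exchanging their variables. Then $A-A'=(x_{j'}-x_j)L$, with $L$ affine in the other variables. Both $A$ and $A'$ vanish on the basic cliques, so $L=0$ by Claim 3.

Hence $A$ is symmetric within each group, and is a quadratic in $(x_W,s,N_0,\dots,N_m)$. Eliminate $N_0$ by (6) and apply Claim 2.

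**Claim 5.** A quadratic $Q$ vanishing on $\mathcal R$ lies in the span of $F$ and the $H_v$.

*Proof.* Let $v,v'$ be two nodes, each a leaf or a spare node. Some basic clique with $(U,k)=(U^*,|W|+2)$ avoids both. Adding $v$, $v'$ or both gives members of $\mathcal R$. So the coefficient of $x_vx_{v'}$ in $Q$ is zero.

Reading $x_{j(v)}$ as $0$ for a spare node, we can therefore write
$$Q=A+\sum_v(x_v-x_{j(v)})B_v .$$
Here $v$ runs over the leaves and spare nodes, while $A$ is quadratic and each $B_v$ is affine on $W$ and the hubs. On basic cliques $Q=A$, so $A$ is a multiple of $F$ by Claim 4.

Now add $v$ to a basic clique with $k>|U|$ that avoids it. This shows that $B_v$ vanishes on every such clique. If $v$ is a leaf, Claim 3 shows that $B_v$ is a multiple of $x_{j(v)}$, so its term in $Q$ is a multiple of $H_v$. If $v$ is spare, then $B_v$ is a multiple of $x_j$ for every hub $j$, and hence is zero. This proves the claim.

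Since $F$ involves $y_{12}$, it is not in the span of the $H_v$. By Claims 1 and 5 and Lemma 2.1, some inequality $F+\sum_v\beta_vH_v\ge0$ defines a facet. Deleting a leaf $v$ from a basic clique that contains its hub shows that $\beta_v\ge0$.

Let $\pi_0$ be the value of $u$ at the empty clique. The facet is $f+h+g\le\pi_0$, with
$$g=y_{12}+y_{34}+\sum_v\beta_v\,(y_{j(v)v}-x_{j(v)})-(u-\pi_0).$$
Its coefficients are rational, since the polytope is rational and $y_{12}$ has coefficient one. Apart from $12$ and $34$, all edges in the support of $g$ join hubs to their leaves. Each component has at most $2\Delta\le b$ nodes, and (i)–(iii) follow. □

### 4.3 Characterization and Universality

We can now answer the first question of the introduction.

**Theorem 4.2** *For a form $f$ on a nonempty set $W$, the following are equivalent.*

*(i) $f$ is a summand.*

*(ii) $f$ satisfies (C1) and (C2).*

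*(iii) For some $n$ and $b$, the polytope $\mathcal P_C(b)$ has a facet*
$$f+\mu_1\omega_{T_1}+\dots+\mu_l\omega_{T_l}\le\pi_0,$$
*where $l\ge1$, all $\mu_i>0$, and the $T_i$ are small trees whose union is a forest disjoint from $W$.*

**Proof:** Clearly (iii) implies (i), and (i) implies (ii) by Proposition 3.1. Assume (ii), and apply Theorem 4.1 with $Z=\emptyset$. Let $\pi_i$ and $\gamma_e$ be the coefficients of $g$, and put $\ell_i=\pi_i+\sum_{e\ni i}\gamma_e$.

Let $i,j$ be distinct nodes outside $W$. As $x_i-y_{ij}$ is not a multiple of the inequality, some root contains $i$ but not $j$. Deleting $i$ from this root cannot increase the left-hand side. Since $\gamma\ge0$, this gives $\ell_i\ge\gamma_{ij}\ge0$.

Consequently, for each $t>0$, the nodes with $\ell_i\ge t$ and the edges with $\gamma_e\ge t$ form a subforest of the support of $g$. Let $g_t$ be the sum of the tree functions of its components. Comparing coefficients gives $g=\int_0^\infty g_t\,dt$. This is a finite positive combination of tree functions of small trees. □

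The conditions become very simple when $f$ already comes from a facet.

**Corollary 4.1** *Let $f\le f_0$ define a facet of $\mathcal P_C(b_0)$ on the node set $W$. Then $f$ is a summand if and only if $f(U)>0$ for some $U\subseteq W$.*

**Proof:** If $\max f=0$, then $f$ vanishes on all optimal cliques and (C1) fails. So let $\max f>0$. All roots are optimal, and one of the optimal cliques $\emptyset$ and $U^*$ has a value different from $f_0$. By Proposition 2.1, (C1) holds.

Let an affine function $L$ vanish on the persistent cliques. Suppose first that $\max f>f_0$. Roots with fewer than $b_0$ nodes are persistent, so $L\cdot(b_0-\sum_i x_i)=\mu(f-f_0)$ for some $\mu$. Evaluating at $U^*$ gives $\mu=0$. Thus $L$ vanishes on all cliques with at most one node, and $L=0$.

If $\max f=f_0$, then all roots are persistent, so each $x_iL$ is a multiple of $f-f_0$. Evaluating at $\emptyset$ gives $x_iL=0$. Thus $L$ vanishes on all nonempty cliques, and $L=0$ because $|W|\ge2$. □

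For example, all facet defining tree and block-tree inequalities of [7] give summands, as do the facet defining $(\alpha,\beta)$-inequalities with $\beta\ge1$. The cut inequalities never do.

Let us now take $W=\emptyset$ in Theorem 4.1. In the next statement, a *quadratic knapsack polytope* is defined like $\mathcal P_C(b)$, with $|X|\le b$ replaced by $\sum_{i\in X}w_i\le b$ for positive integers $w_i$.

**Theorem 4.3** *Let $G$ be a graph without isolated nodes, with a nonzero rational number $\gamma_e$ on each edge.*

*(i) For some $b$ and all sufficiently large $n$, the polytope $\mathcal P_C(b)$ has a facet in which each edge $e$ of $G$ has coefficient $\gamma_e$, and whose support arises from $G$ by attaching pendant edges and adding a node-disjoint forest.*

*(ii) Some quadratic knapsack polytope has a facet whose nonzero edge coefficients are exactly the $\gamma_e$ and those of two further edges, disjoint from $G$ and from each other.*

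**Proof:** For (i), apply Theorem 4.1 with $W=\emptyset$ and $h=\sum_e\gamma_ey_e$.

For (ii), take as items the hubs of the same construction, with their weights and with capacity $b$. The polytope is full-dimensional because $b\ge2\Delta$. The inequality $F\ge0$ is valid by Claim 1, and defines a facet by Claim 4. □

The node coefficients are not prescribed in this theorem. Part (i) shows, in particular, that every graph of minimum degree at least two is the 2-core of the support of a facet.

## 5 Generalization of the Tree+(2,1) Inequalities

The facets of Section 4 need very many nodes. In this section we give small explicit ones, and use them to answer the second question.

For a tree $T$, let $\rho(T)$ be the largest integer $\rho$ such that $T-v$ has a component with at least $\rho$ nodes for every node $v$. Taking $v$ to be a centroid gives $|V(T)|\ge2\rho(T)$. A path on $\nu$ nodes has $\rho(T)=\lfloor\nu/2\rfloor$.

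**Theorem 5.1** *Let $T$ be a tree with $\nu\ge2$ nodes, let $t\ge1$ and $b=\nu+t-1$. Let $V(T),S_1,S_1',\dots,S_t,S_t'$ be pairwise disjoint subsets of $V$, with all $S_j'$ nonempty. Then*
$$\omega_T+\sum_{j=1}^t\omega_{S_j,S_j'}\le t\tag{7}$$
*is valid for $\mathcal P_C(b)$. It defines a facet in each of the following cases:*

*(a) $\rho(T)\ge2$, and $S_j=\emptyset$ and $|S_j'|\ge2$ for all $j$;*

*(b) $\rho(T)\ge3$, and $|S_j'|\ge3$ for all $j$.*

*For the tree+(2,1) inequalities of [7], that is, for $t=1$ and $S_1\ne\emptyset$, condition (b) is also necessary.*

**Proof:** Write $\omega_j=\omega_{S_j,S'_j}$. By (1) and (2), each of the $t+1$ terms is an integer not exceeding one. For all of them to equal one, at least $\nu+t>b$ nodes are needed. This proves validity.

*Sufficiency:* Put $\rho=2$ in case (a) and $\rho=3$ in case (b). Divide $V$ into *parts*: the tree, the blocks $S_j\cup S'_j$, and each remaining node by itself. We use the following *states* of the parts.

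- A state of the tree is the complement in $V(T)$ of a nonempty subtree $R$.
- A state of block $j$ is a subset on which $\omega_j=1$. Its *excess* is its size minus one.
- A remaining node may be absent, with excess zero, or present, with excess one.

A choice of states gives a root whenever the total excess is at most $|R|-1$. Let $Q$ be a quadratic vanishing on all roots.

**Claim 1.** $Q$ has no term joining two different parts.

*Proof.* In each part other than the tree, the states of excess at most $\rho-1$ affinely span the node space of the part. For a block, use the singletons and pairs of $S_j'$, and a pair together with each node of $S_j$. The states of the tree with $|R|\ge\rho$ also span its node space. Indeed, for each node $v$, a largest component $R$ of $T-v$ and the subtree $R+v$ give two such states differing only in $v$.

Take two parts. Give all other parts excess zero, with $R=T$ if the tree is not among the two. Since $2(\rho-1)\le\nu-1$, any combination of states from the two spanning families is a root. Taking a difference in each of the two parts shows that the bilinear terms of $Q$ between them vanish.

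**Claim 2.** $Q=\mu_0\omega_T+\sum_j\mu_j(\omega_j-1)$ for some numbers $\mu_0,\dots,\mu_t$.

*Proof.* By Claim 1, $Q$ is a sum of quadratics on the separate parts. The one on the tree is constant on all its states. Each of the others is constant on its states of excess at most $\nu-1$. In particular, the remaining nodes have coefficient zero.

On the tree, subtract a constant and a multiple of $\omega_T$, so that the quadratic vanishes on all states and on $V(T)$. Write it in the variables $1-x_i$. Its constant term is zero, and one-node subtrees show that its linear terms are zero. Taking for $R$ the path between two nodes shows, by induction on its length, that all its quadratic terms are zero.

On block $j$, subtract a constant and a multiple of $\omega_j-1$, so that the quadratic vanishes on the states above and on $\emptyset$. The singletons and pairs of $S'_j$ show that all coefficients within $S'_j$ are zero. This finishes case (a). In case (b) we have $\nu\ge6$. For distinct $i,i'\in S_j$ and $v,v',v''\in S'_j$, we may thus use the states
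$$\{i,v,v'\},\qquad\{i,v,v',v''\},\qquad\{i,i',v,v',v''\}.$$
The first two types show that the edges between $S_j$ and $S_j'$, and then the nodes of $S_j$, have coefficient zero. The third does the same for the edges within $S_j$. Finally, evaluating at any root made of states shows that no constant is left over.

To finish, take $V(T)$ together with one node of each $S'_l$, $l\ne j$. This is a root, and it gives $\mu_0=\mu_j$. So $Q$ is a multiple of (7).

*Necessity:* Let $t=1$ and $i\in S_1$, so that $b=\nu$. A root containing $i$ cannot contain all of $T$. It therefore has $\omega_T=0$ and $\omega_1=1$. Thus it contains at least two nodes of $S_1'$, and the nodes it omits from $T$ form a subtree with at least three nodes.

If $|S_1'|\le2$, then $x_i-y_{iv}$ vanishes on all roots, for $v\in S_1'$. If all components of some $T-v$ have at most two nodes, then $y_{iv}$ vanishes on all roots. In both cases (7) does not define a facet. □

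For paths, the criterion reads $b\ge6$ and $|S'_1|\ge3$. These size restrictions should be added to the statement of Theorem 4.2 in [7].

**Theorem 5.2** *Let $n\ge6$. Over all $2\le b\le n$, the largest number of components in the support of a facet of $\mathcal P_C(b)$ is $\lfloor n/2\rfloor-1$.*

**Proof:** For the lower bound, use Theorem 5.1(a) with a path on four nodes and $t=\lfloor n/2\rfloor-2$ blocks of two nodes.

Now suppose that $f_1+\dots+f_c\le\pi_0$ defines a facet with $c\ge\lfloor n/2\rfloor$ components. Each $f_j$ satisfies (C2). A nonzero form on one node has only one persistent clique, so every component has at least two nodes. We may therefore assume that $f_2,\dots,f_c$ have two nodes each, and that the node set $W_1$ of $f_1$ has two or three.

On a component with two nodes, every persistent clique is a maximizer. This is immediate for nonempty cliques. By (C2) some singleton is persistent, so $\varphi(1)=\varphi(2)$, which covers the empty clique as well.

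Let $\mathcal X$ be the family of sets $X\cap W_1$, where $X$ is a root with $|X|<b$. By Proposition 3.1, its members are persistent and affinely span $\mathbb R^{W_1}$. At each such root, $f_2,\dots,f_c$ are at their maxima. So $f_1$ has the constant value $\eta=\pi_0-\sum_{j\ge2}\max f_j$ on $\mathcal X$.

If $\eta=\max f_1$, then $f_1-\eta$ vanishes on all roots, contradicting Proposition 2.1. Hence $\eta<\max f_1$. It follows that $|W_1|=3$ and that all members of $\mathcal X$ have at most one node. To span $\mathbb R^3$, they must be the empty set and all three singletons.

These four sets are persistent and have the same value $\eta=0$. So $f_1$ has zero node coefficients and nonpositive edge coefficients. But then $\max f_1=0=\eta$, a contradiction. □

## 6 Conclusions

We have characterized the forms that occur as components of disconnected facets of $\mathcal P_C(b)$, when $n$ and $b$ are free. Nonvalid tree inequalities, used in [7] to obtain particular facets, suffice to complete every such form. If pendant edges are allowed, they lead to facets containing any prescribed graph without isolated nodes and any nonzero rational edge coefficients. We have also found the largest possible number of components and the exact facet conditions for the tree+(2,1) inequalities.

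The completions of Section 4 are far too large for computation. We do not know whether a completion always exists with a number of nodes polynomial in the encoding length of the given form. It also remains open which graphs carry a summand without the help of pendant edges. The inequalities (7), on the other hand, have small explicit coefficients and could be tested in a branch-and-cut algorithm.
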